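\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\Hw}{\mathcal{H}_0^{\mathsf{w}}}

\title{\bf Comparing Sequential Forecasters by Comparing Two Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that two forecasters predict the same stream of events and are judged by a bounded score.
The main theorem of Choe and Ramdas gives an empirical Bernstein confidence sequence for the average difference of their expected scores, with no model for the data.
How little is needed to prove it?
The existing argument imports an inequality of Fan, Grama and Liu, rescales it, and then recenters it.
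We give a self-contained proof of the full theorem in which one comparison of first derivatives replaces all three steps.
The comparison bounds each factor of the exponential process by the return of a fair bet, and it uses no auxiliary function, power series or case distinction.
It also yields the accompanying e-process for the weak null, together with a larger one.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Competing forecasts of the weather, of sports results and of the economy are scored as the outcomes arrive.
An observer who follows the scores wants to know, at a moment of their own choosing, whether one forecaster's lead exceeds what luck would explain.
\citet[Theorem~2]{choe2024} answer this question with a \emph{confidence sequence (CS)} for the average expected score difference.
Its width adapts to the observed variability, and it requires only that the score differences be bounded.

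The width is governed by the function $\psi_{E,c}(\lambda)=c^{-2}(-\log(1-c\lambda)-c\lambda)$, which enters their proof through a quoted inequality.
Why does this function appear, and can the theorem be checked without looking anything up?

In this work, we answer both questions by differentiating in $\lambda$.
Let $x\geq-c$ be the error made in guessing the next score difference, and let $m$ be its conditional mean.
The ratio $(1+\lambda x)/(1+\lambda m)$ has conditional mean one, and
\[
    \frac{d}{d\lambda}\log\frac{1+\lambda x}{1+\lambda m}
    = x-m-\frac{\lambda x^2}{1+\lambda x}+\frac{\lambda m^2}{1+\lambda m}
    \;\geq\; x-m-\frac{\lambda}{1-c\lambda}\,x^2 .
\]
The coefficient $\lambda/(1-c\lambda)$ is exactly $\psi_{E,c}'(\lambda)$.
This line is all the analysis that the theorem needs.

We review earlier proofs in Section~\ref{sec:related} and fix definitions in Section~\ref{sec:prelim}.
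Section~\ref{sec:main} describes the fair bet and states the results, and Section~\ref{sec:discussion} discusses their scope.
The complete proof of the main theorem is in Sections~\ref{sec:proof_key}--\ref{sec:proof_main}.
Section~\ref{sec:proof_e} treats e-processes.

\section{Related Work}\label{sec:related}

\paragraph{Sequential Comparison of Forecasts.}
\citet{lai2011} used the martingale structure of score differences to obtain asymptotic intervals at a fixed sample size.
\citet{henzi2022} gave anytime-valid tests of the hypothesis that one forecaster is no better than the other in every round.
\citet{choe2024} treat the running average instead, building on the empirical Bernstein CS of \citet[Theorem~4]{howard2021}.

\paragraph{Proofs of the Empirical Bernstein Supermartingale.}
The proofs known to us have two stages.
The first is the inequality
\begin{equation}\label{eqn:fan}
    \exp\{\lambda x-\psi_{E,1}(\lambda)x^2\}\leq 1+\lambda x,\qquad x\geq-1,\quad \lambda\in[0,1),
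\end{equation}
from the proof of Lemma~4.1 of \citet{fan2015}.
It rests on the monotonicity of the quotient $f(z)=(\log(1+z)-z)/(z^2/2)$; see also \citet{orabona2026} and, for higher-order versions, \citet{ryu2022}.
A direct check of this monotonicity takes some work.
One writes $f'(z)=2g(z)/z^3$ with $g(z)=2z-z^2/(1+z)-2\log(1+z)$, differentiates again to find the sign of $g$ on each side of zero, and extends $f$ across its singularity.

The second stage, due to \citet[Section~A.8]{howard2021}, applies \eqref{eqn:fan} to a prediction error and removes its nonzero mean using $e^{z}(1-z)\leq1$.
\citet{choe2024}, \citet{wang2024} and \citet{chugg2025} all quote the first stage and carry out a version of the second.
\citet[Section~D.2]{gao2026} give a self-contained account, in which \eqref{eqn:fan} is proved on $[-1,1]$ by treating the signs of $x$ separately.
Table~\ref{tbl:proofs} compares these routes with the present one.

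\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.25\textwidth}|p{0.31\textwidth}|p{0.19\textwidth}|c}
\hline
\bf Proof & \bf Bound on the Logarithm & \bf Nonzero Mean & \bf Self-Contained\\ \hline
\citet{howard2021};\newline \citet{choe2024} & quoted; rests on the monotone quotient $f$ & second stage & no\\ \hline
\citet{gao2026} & sign cases, an auxiliary function and a power series & second stage & yes\\ \hline
This paper & \multicolumn{2}{c|}{one comparison of first derivatives handles both} & yes\\ \hline
\end{tabular}
\caption{Routes to the empirical Bernstein supermartingale. All three reach the same function $\psi_{E,c}$ on the same range of $\lambda$.}
\label{tbl:proofs}
\end{table}

\paragraph{Betting Martingales.}
The closest construction to ours is that of \citet{mineiro2022}, whose supermartingale has factors $e^{-\lambda m}(1+\lambda x)$.
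He validates it by the second stage above and compares it with the exponential process by quoting \eqref{eqn:fan}.
We divide by $1+\lambda m$ in place of $e^{\lambda m}$, which gives a betting martingale of the type studied by \citet{waudbysmith2024}.
That linear bets dominate other e-variables for a bounded mean is a general fact \citep{clerico2024}.
Our two devices are also standard.
Dividing a factor by its conditional mean appears in \citet[Section~4]{fan2015}, among many other places.
Integrating a derivative bound is how $-\log(1-\lambda)-\lambda$ arises for self-concordant functions \citep[Section~4.1]{nesterov2004}.
We use none of these results in the proof.

\section{Preliminaries}\label{sec:prelim}

\subsection{Test Supermartingales, Uniform Boundaries, and Confidence Sequences}

We work on a probability space with a filtration $(\calG_t)_{t\geq0}$ and write $\E_{t-1}=\E[\,\cdot\mid\calG_{t-1}]$.
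Relations between random variables hold almost surely.
A sequence is \emph{predictable} if its $t$th term is $\calG_{t-1}$-measurable.
A \emph{test (super)martingale} is a nonnegative (super)martingale with initial value one.
Intervals $(C_t)$ form a \emph{$(1-\alpha)$-CS} for $(\theta_t)$ if $P(\forall t\geq1:\theta_t\in C_t)\geq1-\alpha$.

For a scale $c>0$ and $\lambda\in[0,1/c)$, put
\begin{equation}\label{eqn:psi}
    \psi_{E,c}(\lambda)=\frac{-\log(1-c\lambda)-c\lambda}{c^2},
    \qquad\text{so that}\qquad
    \psi_{E,c}(0)=0,\quad \psi_{E,c}'(\lambda)=\frac{\lambda}{1-c\lambda}.
\end{equation}
An adapted pair $(S_t,V_t)_{t\geq0}$ with $S_0=V_0=0$ and $V_t\geq0$ is \emph{sub-exponential with scale $c$} if $\exp\{\lambda S_t-\psi_{E,c}(\lambda)V_t\}$ is a test supermartingale for every $\lambda\in[0,1/c)$.
A function $u$ is a \emph{sub-exponential uniform boundary} with scale $c$ and crossing probability $\beta$ if every such pair satisfies
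\begin{equation}\label{eqn:boundary}
    P\big(\exists t\geq1: S_t\geq u(V_t)\big)\leq\beta .
\end{equation}
This is the defining property used by \citet[Section~A.2]{choe2024}.\footnote{\citet[Definitions~1--2]{howard2021} require \eqref{eqn:boundary} for the larger class of pairs whose exponential process is merely dominated by a supermartingale. Every boundary in their sense is therefore covered.}
The main theorem takes $u$ as given.
Examples include the mixture and stitched boundaries of \citet{howard2021}.

\subsection{Forecast Score Differentials}

In round $i$, the forecasters announce predictable forecasts $p_i$ and $q_i$, and then a $\calG_i$-measurable outcome $y_i$ is revealed.
For a scoring rule $\mathsf{S}$, the observed and expected score differentials and their averages are
\[
    \hat\delta_i=\mathsf{S}(p_i,y_i)-\mathsf{S}(q_i,y_i),\qquad
    \delta_i=\E_{i-1}[\hat\delta_i],\qquad
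    \hat\Delta_t=\frac1t\sum_{i=1}^t\hat\delta_i,\qquad
    \Delta_t=\frac1t\sum_{i=1}^t\delta_i .
\]
The target of inference is the unobserved sequence $(\Delta_t)$.

\section{Anytime-Valid Inference from a Fair Bet}\label{sec:main}

\subsection{A Game-Theoretic Construction}\label{sec:bet}

Suppose that $\hat\delta_i$ and a predictable guess $\gamma_i$ for it both lie in $[-\frac c2,\frac c2]$.
The error of the guess and its conditional mean are
\begin{equation}\label{eqn:xi}
    \xi_i=\hat\delta_i-\gamma_i,\qquad m_i=\E_{i-1}[\xi_i]=\delta_i-\gamma_i .
\end{equation}
Fix $\lambda\in[0,1/c)$, and imagine a ticket that pays $1+\lambda\xi_i>0$ in round $i$.
Its fair price is $1+\lambda m_i$.
A gambler who starts with one unit and always spends everything on these tickets has wealth
\begin{equation}\label{eqn:M}
    M_t(\lambda)=\prod_{i=1}^t\frac{1+\lambda\xi_i}{1+\lambda m_i}.
\end{equation}
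Each factor has conditional mean one, so this is a test martingale however poor the guesses are.
For this reason, no recentering stage is needed.

\subsection{Main Result: The Empirical Bernstein Confidence Sequence}

We can now state the theorem that we reprove.

\begin{theorem}[Empirical Bernstein CS; Theorem~2 of \citealp{choe2024}]\label{thm:main}
Let $c>0$, and let $(\hat\delta_i)$ and a predictable sequence $(\gamma_i)$ take values in $[-\frac c2,\frac c2]$.
Put $\hat V_t=\sum_{i=1}^t(\hat\delta_i-\gamma_i)^2$.
For every $\alpha\in(0,1)$ and every sub-exponential uniform boundary $u$ with scale $c$ and crossing probability $\alpha/2$,
\begin{equation}\label{eqn:main}
    P\left(\forall t\geq1:\ |\hat\Delta_t-\Delta_t|<\frac{u(\hat V_t)}{t}\right)\geq1-\alpha .
\end{equation}
\end{theorem}

In other words, the open intervals $(\hat\Delta_t\pm u(\hat V_t)/t)$ form a $(1-\alpha)$-CS for $(\Delta_t)$.
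The proof, in Sections~\ref{sec:proof_key}--\ref{sec:proof_main}, shows that in no round does the relevant exponential process grow by a larger factor than the wealth \eqref{eqn:M}.

\subsection{E-Processes for the Weak Null}

The \emph{weak null} $\Hw$ consists of the distributions under which $\Delta_t\leq0$ for all $t\geq1$.
An \emph{e-process} for $\Hw$ is a nonnegative adapted process with $E_0=1$ and $\E_P[E_\tau]\leq1$ for all $P\in\Hw$ and all stopping times $\tau$, where $E_\infty=\limsup_t E_t$.
The prices in \eqref{eqn:M} are unknown, but the weak null bounds their product.

\begin{theorem}[E-processes for $\Hw$]\label{thm:e}
In the setting of Theorem~\ref{thm:main}, let $\bar\gamma_t=t^{-1}\sum_{i=1}^t\gamma_i$ and $\lambda\in[0,1/c)$. For all $t\geq1$,
\begin{equation}\label{eqn:e}
    E_t(\lambda):=\exp\Big\{\lambda\sum_{i=1}^t\hat\delta_i-\psi_{E,c}(\lambda)\hat V_t\Big\}
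    \;\leq\;
    K_t(\lambda):=\prod_{i=1}^t\frac{1+\lambda\xi_i}{1-\lambda\bar\gamma_t}.
\end{equation}
Started at one, both are e-processes for $\Hw$, and so are their mixtures over any probability distribution on $[0,1/c)$.
\end{theorem}

The assertion about $E_t(\lambda)$ is Theorem~3 of \citet{choe2024}.
The supermartingale of \citet{mineiro2022} gives the e-process $e^{\lambda t\bar\gamma_t}\prod_{i\leq t}(1+\lambda\xi_i)$, and $K_t(\lambda)$ is strictly larger than this whenever $\lambda\bar\gamma_t\neq0$.
Mixtures of $E_t(\lambda)$ remain easier to compute, because they depend on only two running sums.
Section~\ref{sec:proof_e} gives the proof.

\section{Extensions and Discussion}\label{sec:discussion}

\paragraph{On one-sided and predictable bounds.}
The supermartingale step \eqref{eqn:step} below involves a single round, and it needs only that $\xi_i\geq-c$ and that $m_i$ is finite.
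It therefore holds for errors that are unbounded above, and with $c$ replaced by a predictable $c_i>0$ satisfying $\lambda c_i<1$.
This recovers the more general Proposition~1 of \citet{choe2024} with no further work.

\paragraph{On the function $\psi_{E,c}$.}
The proof explains where this function comes from: its derivative is the largest value of $\lambda/(1+\lambda x)$ over $x\geq-c$.
Inequality \eqref{eqn:key} below is an equality at $(x,m)=(-c,0)$, so no smaller function can be used in it.
\citet{mhammedi2019} prove a corresponding tightness statement for expectations.

\paragraph{On the extent of the simplification.}
The earlier proof is already short once \eqref{eqn:fan} is granted, so the saving is modest in absolute terms.
Inequality \eqref{eqn:key} contains \eqref{eqn:fan} as the case $c=1$, $m=0$, and conversely it follows from a rescaled \eqref{eqn:fan} and $1+z\leq e^z$.
Our contribution is to prove it directly.
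Earlier arguments fix $\lambda$ and study the dependence on $x$, which leads to the quotient $f$ or to sign cases.
Fixing $x$ and $m$ and differentiating in $\lambda$ removes every logarithm at once, and what remains is a comparison of denominators.

\appendix

\section{Main Proofs}

\subsection{A Fair Bet Dominates Each Exponential Factor}\label{sec:proof_key}

\begin{proposition}[Domination by a fair bet]\label{ppn:key}
For $c>0$, $\lambda\in[0,1/c)$ and real numbers $x,m\geq-c$,
\begin{equation}\label{eqn:key}
    \log\frac{1+\lambda x}{1+\lambda m}\;\geq\;\lambda(x-m)-\psi_{E,c}(\lambda)\,x^2 .
\end{equation}
\end{proposition}

\begin{proof}
Both sides vanish at $\lambda=0$.
On $[0,1/c)$, both $1+\lambda x$ and $1+\lambda m$ are at least $1-c\lambda>0$, so the derivatives of the two sides satisfy
\[
    \frac{x}{1+\lambda x}-\frac{m}{1+\lambda m}
    = x-m-\frac{\lambda x^2}{1+\lambda x}+\frac{\lambda m^2}{1+\lambda m}
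    \;\geq\; x-m-\frac{\lambda x^2}{1-c\lambda}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof_main}

The variables $\xi_i=\hat\delta_i-\gamma_i$ and $m_i=\E_{i-1}[\xi_i]$ lie in $[-c,c]$.
Since $\gamma_i$ is predictable,
\[
    S_t:=\sum_{i=1}^t(\xi_i-m_i)=t(\hat\Delta_t-\Delta_t),\qquad\text{and by definition}\qquad \hat V_t=\sum_{i=1}^t\xi_i^2 .
\]
For each $\lambda\in[0,1/c)$, Proposition~\ref{ppn:key} gives
\begin{equation}\label{eqn:step}
    \E_{i-1}\Big[\exp\big\{\lambda(\xi_i-m_i)-\psi_{E,c}(\lambda)\xi_i^2\big\}\Big]
    \;\leq\;\E_{i-1}\left[\frac{1+\lambda\xi_i}{1+\lambda m_i}\right]=1 .
\end{equation}
Hence $(S_t,\hat V_t)$ is sub-exponential with scale $c$.
Replacing $(\xi_i,m_i)$ by $(-\xi_i,-m_i)$ shows that $(-S_t,\hat V_t)$ is too.
By \eqref{eqn:boundary}, each of $S_t$ and $-S_t$ ever reaches $u(\hat V_t)$ with probability at most $\alpha/2$.
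A union bound and division by $t$ give \eqref{eqn:main}. \qed

\subsection{Proof of Theorem~\ref{thm:e}}\label{sec:proof_e}

Apply Proposition~\ref{ppn:key} with $x=\xi_i$ and $m=-\bar\gamma_t$, and sum over $i\leq t$.
Since $\sum_{i\leq t}(\xi_i+\bar\gamma_t)=\sum_{i\leq t}\hat\delta_i$, this gives \eqref{eqn:e}.

Now let $P\in\Hw$.
The inequality of arithmetic and geometric means, used as in \citet{hoeffding1963}, yields
\[
    \prod_{i=1}^t(1+\lambda m_i)\leq\big(1+\lambda(\Delta_t-\bar\gamma_t)\big)^t\leq(1-\lambda\bar\gamma_t)^t .
\]
Thus $E_t(\lambda)\leq K_t(\lambda)\leq M_t(\lambda)$ for all $t$ and $\lambda$.
These inequalities persist under mixing over $\lambda$, and a mixture of the test martingales $M_t(\lambda)$ is a test martingale by Tonelli's theorem.
A test martingale converges almost surely and, by optional stopping and Fatou's lemma, has expectation at most one at every stopping time, finite or not.
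The same bound therefore holds for each process that it dominates. \qed

\end{document}
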